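\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,physics}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\id{\mathbbm{1}}
\def\C{\mathbb{C}}
\def\cL{\mathcal{L}}
\def\BC{\mathrm{BC}}
\def\KL{\mathrm{KL}}

\title{Only Filtered Full-Rank States have Admissible Copy-by-Copy Measurements under Least Squares Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most experiments measure the copies of a quantum state one at a time. Collective measurements can do better for a chosen figure of merit, but they may do worse for others. We ask whether measuring copies separately is even admissible, that is, whether it escapes being dominated by a measurement that can match each of its estimators at every parameter value. For many copies of a full-rank parametrised state, we prove that it is inadmissible under least-squares loss unless the parameter enters through a diagonal filter acting on a fixed state. This holds for all adaptive strategies and, for connected families, for joint measurements on batches of any bounded size. For finite parameter spaces we determine exactly which measurements stay admissible when repeated. For two states, only the Fuchs--Caves fidelity measurement does. Finally, we classify all admissible finite-outcome measurements for state tomography, in every dimension and for every number of copies. None of them is separable across any division of the sample into two parts.
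\end{abstract}

\section{Introduction}
An experimenter must often choose a measurement before knowing how the data will be analysed. Salmon, Strelchuk and Arvidsson-Shukur \cite{SSA} introduced a way to compare measurements in this situation. One measurement is at least as good as another if it can match the risk of each of the other's estimators at all parameter values. They showed that, under least-squares loss, a best measurement exists only for classical parametrised states. In general one can ask only for an \emph{admissible} measurement, one with no strictly better competitor. They identified two ways to fail this requirement: a measurement may reveal nothing, or it may leave information behind in the system.

Measuring each copy of a state in an informative basis has neither defect. It is well known that collective measurements can beat it in average fidelity \cite{MP,Bagan}, Fisher information \cite{GM,ZH} or sample complexity, and tight bounds are now available for tomography with batches of bounded size \cite{Keskin,NZ}. However, these results fix a figure of merit, and so they do not decide admissibility. Indeed, collective measurements improve the average fidelity for an unknown pure state \cite{MP}, yet we will see that every rank-one measurement is admissible for that problem. To our knowledge, it has not been asked when measuring copies separately is admissible.

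In this paper, we study this question for full-rank states. We show that admissible separable measurements of arbitrarily many copies exist only if $\rho(\theta)=K(\theta)\rho_0K(\theta)^\dag$, with $K(\theta)$ diagonal in a fixed basis. We go on to give an exact criterion, for finite parameter spaces, for a repeated measurement to remain admissible. Finally, we find all admissible measurements for tomography and, more generally, for the thermal states of any Lie algebra of Hamiltonians. For these models, this solves the problem of characterising admissibility raised at the end of \cite{SSA}.

\section{Technical Background}
We first recall the framework of \cite{SSA}. All Hilbert spaces are finite-dimensional, and all measurements have finitely many outcomes. Let $\omega(\theta)$ be a parametrised state, where $\theta$ ranges over an arbitrary set $\Theta\subseteq\mathbb{R}^N$. Usually $\omega(\theta)=\rho(\theta)^{\otimes n}$, with $\rho(\theta)$ a state on $\C^d$ and $d\geq2$. A measurement $F$, with effects $F_x$, has outcome probabilities $p^F_x(\theta)=\Tr[\omega(\theta)F_x]$. An estimator $\hat\theta$ maps outcomes to $\mathbb{R}^N$, and its least-squares risk is
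\begin{equation}
R(\hat\theta,\theta)=\sum_x p_x^F(\theta)\,\|\hat\theta(x)-\theta\|^2 .
\end{equation}
We write $G\preceq F$ if, for each estimator based on $F$, some estimator based on $G$ has no greater risk at any $\theta$. If also $F\npreceq G$, then $G$ \emph{dominates} $F$. A measurement is \emph{admissible} if nothing dominates it.

We say that $G$ \emph{simulates} $F$ if a fixed stochastic matrix maps $p^G(\theta)$ to $p^F(\theta)$ for every $\theta$. This is Blackwell's order \cite{Blackwell}. It implies $G\preceq F$, by averaging the estimator over the simulation and using convexity of the loss. Two measurements are \emph{equivalent} if each simulates the other. For example, merging outcomes whose probabilities are proportional as functions of $\theta$ gives an equivalent measurement. Equivalence preserves admissibility and passes to tensor powers.

We call $G=\{G_{x,j}\}$ an \emph{extension} of $F$ if $\sum_jp^G_{x,j}(\theta)=p^F_x(\theta)$ for all $x$ and $\theta$. Only the probabilities have to agree; we do not require $\sum_jG_{x,j}=F_x$. The following variant of the refinement lemma of \cite{SSA} is proved in Appendix \ref{app:two}.

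\begin{lemma}\label{lem:ext}
Let $G$ be an extension of $F$. Then either $G$ dominates $F$, or there are constants $c_{x,j}$ with $p^G_{x,j}(\theta)=c_{x,j}\,p^F_x(\theta)$ for all $\theta$. In particular, the second alternative holds whenever $F$ is admissible.
\end{lemma}

One can build an extension by acting \emph{before} $F$. An observable that commutes with every $\omega(\theta)$ can be measured without changing the statistics of any later measurement. This is a familiar fact \cite{KI}, which has long been applied to the permutation symmetry of $\rho^{\otimes n}$ \cite{Vidal}.

As an example, consider two copies of the Mach--Zehnder state with visibility $0<v<1$,
\begin{equation}\label{eq:MZ}
\rho(\theta)=\tfrac12\left(\id+v\cos\theta\,\sigma_x+v\sin\theta\,\sigma_y\right),\qquad \theta\in[0,\pi].
\end{equation}
If each copy is measured in the basis $\{\ket{\pm}\}$, the two results differ with probability $(1-v^2\cos^2\theta)/2$. Suppose that a swap test is performed first. The distribution of the two results is unchanged. The antisymmetric outcome has probability $(1-v^2)/4$, and it occurs only when the results differ. Its conditional probability therefore depends on $\theta$, and the original measurement is dominated. A short calculation shows that the Fisher information is multiplied by
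\begin{equation}
1+\frac{v^2(1-v^2)\cos^2\theta}{1-v^2+2v^2\sin^2\theta},
\end{equation}
which approaches $1+v^2$ as $\theta\to0$.

\section{Separable Measurements}\label{sec:sep}
Fix a partition of the $n$ copies into batches. A measurement is \emph{separable} over the partition if each effect is a sum of operators $\dyad{w}$, where each $w$ is a tensor product of one vector per batch. This includes all protocols that act on the batches individually, with any classical communication between them. A measurement is \emph{$k$-batched} if it is separable over some partition into batches of at most $k$ copies. Copy-by-copy measurements, adaptive or not, are $1$-batched.

We call a full-rank parametrised state \emph{filtered} if there are a fixed operator $\rho_0>0$ and a fixed orthonormal basis $\{\ket a\}$ such that
\begin{equation}\label{eq:filtered}
\rho(\theta)=K(\theta)\,\rho_0\,K(\theta)^\dag,\qquad K(\theta)=\sum_{a=1}^d z_a(\theta)\dyad a,
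\end{equation}
for some non-zero complex numbers $z_a(\theta)$. We write $Z$ for the measurement in this basis. Classical states are filtered, with $\rho_0$ diagonal. Taking the $z_a$ positive gives the quasi-classical exponential families that arise in the study of the quantum Cram\'er--Rao bound \cite{Nagaoka,BGJ}. The condition is very restrictive. A filtered family lies on a manifold of real dimension at most $2d-2$, whereas the state space has dimension $d^2-1$.

\begin{theorem}\label{thm:sep}
Let $\rho(\theta)$ have full rank for every $\theta$, and fix $k\geq1$. If $k>1$, assume that $\rho(\Theta)$ is connected. Unless $\rho(\theta)$ is filtered, every $k$-batched measurement of $\rho(\theta)^{\otimes n}$ is inadmissible for all sufficiently large $n$.
\end{theorem}

The full proof is in Appendix \ref{app:sep}.

\begin{proof}[Proof Sketch]
Suppose that the measurement is admissible, and consider the batch vectors that make up one of its outcomes. Apply $\rho(\theta)^{1/2}$ to each copy and normalise. Permutations of the copies can be measured for free, so by Lemma \ref{lem:ext} their expectations in the resulting vector do not depend on $\theta$. As $n\to\infty$, these expectations determine the batch vectors up to a common unitary. This yields operators $A(\theta)$ with $\rho(\theta)=A(\theta)^\dag\rho_0A(\theta)$, such that the batch vectors are eigenvectors of $A(\theta)^{\otimes k}$. Completeness of the measurement lets us choose outcomes whose batch vectors resolve the identity in the limit. This forces the $A(\theta)^{\otimes k}$ to be commuting normal operators, and we deduce \eqref{eq:filtered}.
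\end{proof}

The class of filters cannot be reduced. We show in Section \ref{sec:rep} that, if $\rho(\theta)$ runs over all states of the form \eqref{eq:filtered} with given $\rho_0$ and basis, then $Z^{\otimes n}$ is admissible for every $n$.

Admissibility can be lost on a subfamily, however. The most important case is phase estimation, where $K(\theta)$ is unitary and $Z$ reveals nothing. Here we obtain an explicit number of copies.

\begin{theorem}\label{thm:phase}
Let $\rho(\theta)=e^{-i\theta H}\rho_0e^{i\theta H}$, where $\rho_0$ is a full-rank state, $[H,\rho_0]\neq0$ and $\Theta$ is an interval of positive length. Suppose that a measurement of $\rho(\theta)^{\otimes n}$ is separable over a partition containing at least $d^k+1$ batches of the same size $k$. Then it is inadmissible.
\end{theorem}

This is also proved in Appendix \ref{app:sep}. For the state \eqref{eq:MZ}, it shows that a protocol is inadmissible as soon as it measures three specified copies individually, whatever joint measurement it makes on the rest.

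\section{Repeated Measurements}\label{sec:rep}
The simplest strategy is to apply the same measurement $M$ to every copy. For a filtered state, its admissibility depends on the phases of the $z_a(\theta)$, as we now describe.

A \emph{character} of an abelian group is a homomorphism into the non-zero complex numbers. It is \emph{positive} if all its values are positive reals, and \emph{trivial} if they all equal one. Given \eqref{eq:filtered}, let $\cL_0\subseteq\mathbb{Z}^d$ be the group generated by the differences of standard basis vectors $e_a-e_b$ for which $\mel{a}{\rho_0}{b}\neq0$. Each pair $\theta,\phi\in\Theta$ defines a character of $\mathbb{Z}^d$,
\begin{equation}
\chi_{\theta\phi}(m)=\prod_a\left(\frac{z_a(\theta)}{z_a(\phi)}\right)^{m_a}.
\end{equation}
The relevant condition is the following.
\begin{itemize}
\item[(P)] For every subgroup $\cL\subseteq\cL_0$ on which the $\chi_{\theta\phi}$ are not all trivial, some $\chi_{\theta\phi}$ is both positive and non-trivial on $\cL$.
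\end{itemize}
Condition (P) holds when all the $z_a$ are positive. It also holds for the family of all states \eqref{eq:filtered}, since for each non-zero $m\in\cL_0$ there are two positive filters with $\chi_{\theta\phi}(m)\neq1$. For a qubit with $\rho_0$ not diagonal, it says that two distinct states in the family have off-diagonal entries with the same phase.

\begin{theorem}\label{thm:rep}
Let $\rho(\theta)$ have full rank for every $\theta$.
\begin{enumerate}
\item[(i)] If $\rho(\theta)$ is filtered and satisfies (P), then $Z^{\otimes n}$ is admissible for every $n$.
\item[(ii)] Let $\Theta$ be finite and let $M$ be any single-copy measurement. If $M^{\otimes n}$ is admissible for infinitely many $n$, then $\rho(\theta)$ has a representation \eqref{eq:filtered} that satisfies (P) and for which $M$ is equivalent to $Z$.
\end{enumerate}
\end{theorem}

The full proof is in Appendix \ref{app:rep}.

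\begin{proof}[Proof Sketch]
The type of a string of outcomes of $Z$ is its vector of letter counts. A competitor to $Z^{\otimes n}$ superposes strings of various types, and the differences of these types generate a group $\cL$. If $\chi_{\theta\phi}$ is positive and non-trivial on $\cL$, then the competitor is worse for some prior on $\{\theta,\phi\}$. This gives (i). For (ii), admissibility makes the measurement of types optimal for some non-trivial decision problem. If (P) fails, the optimality conditions give a non-negative function that is a combination of non-positive characters. We show that such a function must vanish, so that the decision problem is trivial after all.
\end{proof}

The criterion singles out a well-known measurement. For full-rank states $\rho$ and $\sigma$, there is a unique $K>0$ with $\rho=K\sigma K$. Fuchs and Caves \cite{FC} showed that measuring in an eigenbasis of $K$ attains the fidelity between the two states. We call this a Fuchs--Caves measurement for the pair.

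\begin{corollary}
Let $\Theta$ be finite and let $\rho(\theta)$ be non-constant and of full rank. If $M^{\otimes n}$ is admissible for infinitely many $n$, then $M$ is equivalent to a Fuchs--Caves measurement for two distinct states in the family. If $\Theta$ has two points, every tensor power of a Fuchs--Caves measurement is admissible.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:rep}(ii), and then (P) with $\cL=\cL_0$. This gives distinct states $\rho(\theta)$ and $\rho(\phi)$ with $\chi_{\theta\phi}$ positive on $\cL_0$. (If all the characters are trivial there, any distinct pair will do.) Put $y_a=z_a(\theta)/z_a(\phi)$. Then $y_a\bar y_b=|y_a||y_b|$ whenever $\mel{a}{\rho(\phi)}{b}\neq0$. Hence $\rho(\theta)=K\rho(\phi)K$ with $K=\sum_a|y_a|\dyad a$, and $Z$ is a Fuchs--Caves measurement. The last statement is Theorem \ref{thm:rep}(i) with positive $z_a$.
\end{proof}

\section{Admissible Measurements for Tomography}
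So far, we have asked whether particular kinds of measurement are admissible. We now find all admissible measurements for a class of models that includes tomography.

Let $\mathfrak g$ be a real vector space of Hermitian operators that is closed under $(H,H')\mapsto i[H,H']$. The Hilbert space decomposes as
\begin{equation}\label{eq:iso}
\bigoplus_\lambda V_\lambda\otimes W_\lambda ,
\end{equation}
where the $V_\lambda$ carry inequivalent irreducible representations of $\mathfrak g$ and the $W_\lambda$ are multiplicity spaces. The \emph{thermal states} of $\mathfrak g$ are the states $e^H/\Tr e^H$ with $H\in\mathfrak g$. We call a measurement \emph{block-pure} if each of its effects has the form $\dyad v\otimes X$ on a single summand of \eqref{eq:iso}, and vanishes on the others.

\begin{theorem}\label{thm:tomo}
Suppose that $\omega(\Theta)$ contains all thermal states of $\mathfrak g$ and is contained in their closure. Then a measurement is admissible if and only if it is block-pure.
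\end{theorem}

The full proof is in Appendix \ref{app:tomo}.

\begin{proof}[Proof Sketch]
Necessity follows from Lemma \ref{lem:ext}. For sufficiency, suppose that $G\preceq F$, where both are block-pure. Taking the temperature to zero isolates one block on which they differ, and leaves a complex manifold of pure states. On this manifold, the difference between the relative entropies produced by $F$ and $G$ is a harmonic function of the second state. It has an interior maximum, so it vanishes. We deduce that $F$ and $G$ agree on the block, a contradiction.
\end{proof}

For tomography, $\rho(\theta)$ runs over all states on $\C^d$, or over all full-rank states, in any parametrisation. We take $\mathfrak g$ to consist of the sums $\sum_{i=1}^nh^{(i)}$ of one Hermitian operator $h$ acting on each copy. Its thermal states are the full-rank tensor powers $\rho^{\otimes n}$, and \eqref{eq:iso} is the Schur--Weyl decomposition. As a second example, the admissible measurements of an unknown fermionic Gaussian state are those whose effects have rank one and definite parity.

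The closest earlier results are that rank-one measurements are maximal under post-processing \cite{MdM}, and the characterisations of measurements that maximise a weighted trace of the Fisher information on one copy \cite{GM} or two copies \cite{ZH}. The latter are block-pure. Theorem \ref{thm:tomo} excludes all competitors, including those that do not simulate $F$, and it shows that the admissible class is much larger than the class of two-copy maximisers. Nonetheless, this class contains no protocol that splits the sample.

\begin{corollary}\label{cor:cut}
In tomography with $n\geq2$ copies, every measurement that is separable over a partition into two non-empty batches is inadmissible.
\end{corollary}
\begin{proof}
Let the batches have sizes $k$ and $n-k$. Let $S_1$, $S_2$ and $S$ project onto the symmetric subspaces of the first batch, the second batch and all the copies. Suppose that the measurement is admissible, and let $u\otimes w$ be a product vector in the decomposition of an effect. The range of $S$ is a summand of \eqref{eq:iso}, so $u\otimes w$ either lies in it or is orthogonal to it. In the second case, the polynomial $\langle u|\psi^{\otimes k}\rangle\langle w|\psi^{\otimes(n-k)}\rangle$ vanishes for all $\psi$. One of its two factors then vanishes identically, so $S_1u=0$ or $S_2w=0$. In both cases, $S_1\otimes S_2$ and $S$ agree on $u\otimes w$. These vectors span the Hilbert space, so $S_1\otimes S_2=S$. This is false, as the vector $\ket1^{\otimes k}\ket2^{\otimes(n-k)}$ shows.
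\end{proof}

Mixed states are essential here. If $\rho(\theta)$ runs over the pure states only, then every measurement of $\rho(\theta)^{\otimes n}$ with rank-one effects is admissible. We prove this at the end of Appendix \ref{app:tomo}.

\section{Conclusion}
We have shown that measuring many copies of a full-rank state separately is inadmissible, unless the state is filtered. Outside this narrow class, the case for collective measurement needs no prior and no preferred estimator. We have also determined which repeated measurements remain admissible on finite parameter spaces, and which measurements are admissible for tomography.

Several questions remain. We have not classified the filtered states that have admissible separable measurements: Theorem \ref{thm:rep} is an equivalence only for repeated measurements and finite $\Theta$. The proof of Theorem \ref{thm:sep} uses compactness, and so gives no estimate of the number of copies needed. Finally, it would be interesting to treat families of intermediate rank and measurements with continuous outcomes.

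\appendix

\section{Two-Point Priors}\label{app:two}
In this section we derive the consequences of $G\preceq F$ that the proofs need. As in \cite{SSA}, they come from priors supported on two points.

For a measurement $F$ and operators $A,B\geq0$, define
\begin{equation}
h_F(A,B)=\sum_x\frac{\Tr(AF_x)\Tr(BF_x)}{\Tr(AF_x)+\Tr(BF_x)},
\end{equation}
with $0/0=0$. This function is continuous in $(A,B)$.

\begin{lemma}\label{lem:h}
If $G\preceq F$, then $h_G(a\omega(\theta),b\omega(\phi))\leq h_F(a\omega(\theta),b\omega(\phi))$ for all $\theta,\phi\in\Theta$ and $a,b>0$.
\end{lemma}
\begin{proof}
If $\theta=\phi$, both sides equal $ab/(a+b)$. Otherwise, use
\begin{equation}
\min_y\left(\alpha\|y-\theta\|^2+\beta\|y-\phi\|^2\right)=\frac{\alpha\beta}{\alpha+\beta}\|\theta-\phi\|^2
\end{equation}
for each outcome. It shows that the minimum of $aR(\hat\theta,\theta)+bR(\hat\theta,\phi)$ over estimators based on $F$ is $\|\theta-\phi\|^2h_F(a\omega(\theta),b\omega(\phi))$. Since $G\preceq F$, the minimum for $G$ is no larger.
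\end{proof}

Let $A$ and $B$ be states with outcome distributions $p$ and $q$. Their Bhattacharyya coefficient and relative entropy are
\begin{align}
\BC_F(A,B)&=\sum_x\sqrt{p_xq_x}=\frac1\pi\int_0^\infty h_F(A,tB)\,t^{-3/2}\,dt,\label{eq:BC}\\
\KL_F(A,B)&=\sum_xp_x\log\frac{p_x}{q_x}=\int_0^\infty\left(\frac1{1+t}-\frac{h_F(A,tB)}t\right)dt.\label{eq:KL}
\end{align}
We use \eqref{eq:KL} only when all the probabilities are positive. Both identities follow by integrating term by term. Representations of this kind are standard in the comparison of classical channels \cite{MakP}. In particular, $G\preceq F$ implies $\BC_G\leq\BC_F$ for every pair of states in the family.

\begin{proof}[Proof of Lemma \ref{lem:ext}]
Ignoring $j$ shows that $G\preceq F$. If $G$ does not dominate $F$, then $F\preceq G$, and so $\BC_F\leq\BC_G$ for every pair $\theta,\phi$. The Cauchy--Schwarz inequality gives
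\begin{equation}
\sum_j\sqrt{p^G_{x,j}(\theta)p^G_{x,j}(\phi)}\leq\sqrt{p^F_x(\theta)p^F_x(\phi)},
\end{equation}
so equality must hold for every $x$. Hence $p^G_{x,j}/p^F_x$ takes the same value at any two points where $p^F_x>0$. Where $p^F_x$ vanishes, so does $p^G_{x,j}$.
\end{proof}

\begin{lemma}\label{lem:free}
Let every $\omega(\theta)$ have full rank and let $F$ be admissible. Write each effect as $F_x=\sum_l\dyad{w_{x,l}}$, with non-zero vectors. If $T$ commutes with every $\omega(\theta)$, then for each $w=w_{x,l}$ the ratio
\begin{equation}
\frac{\langle w|T\omega(\theta)|w\rangle}{\langle w|\omega(\theta)|w\rangle}
\end{equation}
is independent of $\theta$.
\end{lemma}
\begin{proof}
The operators that commute with the family form a $*$-algebra, which is spanned by its projectors. We may therefore assume that $T$ is a projector. The effects $T\dyad{w_{x,l}}T$ and $(\id-T)\dyad{w_{x,l}}(\id-T)$ form an extension of $F$, because $T\omega T+(\id-T)\omega(\id-T)=\omega$. By Lemma \ref{lem:ext}, the numerator and denominator are both constant multiples of $p^F_x(\theta)$.
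\end{proof}

\section{Proofs of Theorems \ref{thm:sep} and \ref{thm:phase}}\label{app:sep}
Throughout this section $\rho(\theta)$ has full rank. We fix $\theta_0\in\Theta$.

Call an operator on $(\C^d)^{\otimes l}$ \emph{invariant} if it commutes with $U^{\otimes l}$ for every unitary $U$. By Schur--Weyl duality, it is a linear combination of permutations, so it commutes with $A^{\otimes l}$ for every matrix $A$. For a non-zero vector $u\in(\C^d)^{\otimes l}$, let $u(\theta)$ be the normalisation of $(\rho(\theta)^{1/2})^{\otimes l}u$. For invariant $T$,
\begin{equation}\label{eq:tilt}
\langle u(\theta)|T|u(\theta)\rangle=\frac{\langle u|T\rho(\theta)^{\otimes l}|u\rangle}{\langle u|\rho(\theta)^{\otimes l}|u\rangle}.
\end{equation}
We call $u$ \emph{rigid} if \eqref{eq:tilt} is independent of $\theta$ for every invariant $T$. A limit of rigid unit vectors is rigid. Lemma \ref{lem:free}, applied to $T\otimes\id$, has the following consequence. If a product vector occurs in an admissible separable measurement, then the tensor product of any selection of its factors, in any order, is rigid.

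A \emph{rigid frame} is a finite set of unit vectors $u_1,\dots,u_r\in(\C^d)^{\otimes k}$ with two properties. First, $\sum_jc_j\dyad{u_j}=\id$ for some $c_j>0$. Second, every finite tensor product of the $u_j$, with repetitions allowed, is rigid.

\begin{lemma}\label{lem:exists}
Suppose that there are admissible measurements of tensor powers of $\rho(\theta)$ that are separable over partitions with arbitrarily many batches of size exactly $k$. Then there is a rigid frame in $(\C^d)^{\otimes k}$.
\end{lemma}
\begin{proof}
Put $D=d^k$. Take such a measurement on $n$ copies, with $m$ batches of size $k$. Decomposing its effects gives
\begin{equation}
\id/d^n=\sum_y\mu_y\dyad{w_y},\qquad w_y=u^y_1\otimes\dots\otimes u^y_m\otimes s^y,
\end{equation}
where $\mu$ is a probability distribution, all vectors have unit length, and $s^y$ describes the remaining copies. Take the trace against the swap of batches $i\neq j$. This gives $\sum_y\mu_y|\langle u^y_i|u^y_j\rangle|^2=1/D$. The standard frame-potential computation then yields
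\begin{equation}
\sum_y\mu_y\Big\|\frac1m\sum_i\dyad{u_i^y}-\frac{\id}{D}\Big\|_2^2=\frac1m+\frac{m-1}{mD}-\frac1D<\frac1m ,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. Choose $y$ with $\mu_y>0$ for which the squared norm is less than $1/m$. Let $\nu_m$ be the empirical distribution of $u_1^y,\dots,u^y_m$ on the unit sphere. Along a subsequence with $m\to\infty$, these distributions converge weakly to some $\nu$, and $\int\dyad u\,d\nu(u)=\id/D$.

The support of $\nu$ is compact, so $\id/D$ is a finite convex combination of projectors onto vectors $u_1,\dots,u_r$ in the support. For each neighbourhood of $u_j$, the number of batches whose vector lies in that neighbourhood tends to infinity. Any finite tensor product of the $u_j$ is therefore a limit of tensor products of vectors from distinct batches, and so it is rigid.
\end{proof}

\begin{lemma}\label{lem:group}
Let $u_1,\dots,u_r$ be a rigid frame. Let $\Gamma$ be the group of invertible matrices $A$ for which every $u_j$ is an eigenvector of $A^{\otimes k}$. Then:
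\begin{enumerate}
\item[(i)] For each $\theta$ there is $A\in\Gamma$ with $\rho(\theta)=A^\dag\rho(\theta_0)A$.
\item[(ii)] $\Gamma$ is closed under adjoints.
\item[(iii)] For $A,B\in\Gamma$, the commutator $ABA^{-1}B^{-1}$ is a $k$th root of unity times $\id$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $u=u_1\otimes\dots\otimes u_r$. For each $s\geq1$, the Haar average
\begin{equation}
T=\int\left(U^{\otimes kr}\dyad{u(\theta_0)}U^{\dag\otimes kr}\right)^{\otimes s}dU
\end{equation}
is invariant. Since $u^{\otimes s}$ is rigid, $\int|\langle u(\theta)|U^{\otimes kr}|u(\theta_0)\rangle|^{2s}\,dU$ is independent of $\theta$. Take the $2s$th root and let $s\to\infty$. We find that $\max_U|\langle u(\theta)|U^{\otimes kr}|u(\theta_0)\rangle|$ is independent of $\theta$. It equals one at $\theta_0$, so for each $\theta$ there is a unitary $U$ with $u(\theta)$ parallel to $U^{\otimes kr}u(\theta_0)$. Comparing tensor factors, $(\rho(\theta)^{1/2})^{\otimes k}u_j$ is parallel to $(U\rho(\theta_0)^{1/2})^{\otimes k}u_j$ for every $j$. Thus $A=\rho(\theta_0)^{-1/2}U^\dag\rho(\theta)^{1/2}$ belongs to $\Gamma$, and $A^\dag\rho(\theta_0)A=\rho(\theta)$.

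(ii) Let $B=A^{\otimes k}$ with $A\in\Gamma$, and write $Bu_j=\beta_ju_j$. Then
\begin{equation}
\sum_jc_j\|B^\dag u_j\|^2=\Tr(BB^\dag)=\Tr(B^\dag B)=\sum_jc_j|\beta_j|^2 .
\end{equation}
For each $j$ we have $\|B^\dag u_j\|\geq|\langle u_j|B^\dag|u_j\rangle|=|\beta_j|$. Equality must hold, so $B^\dag u_j$ is parallel to $u_j$.

(iii) The operators $A^{\otimes k}$ with $A\in\Gamma$ share a spanning set of eigenvectors, so they commute. A commutator $C$ in $\Gamma$ therefore satisfies $(C\psi)^{\otimes k}=\psi^{\otimes k}$ for all $\psi$. Hence $C$ is a scalar whose $k$th power is one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Suppose that admissible $k$-batched measurements exist for infinitely many $n$. Some batch size at most $k$ then occurs arbitrarily many times in their partitions, and we rename this size $k$. Lemmas \ref{lem:exists} and \ref{lem:group} give a group $\Gamma$.

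If $k=1$, then $\Gamma$ is abelian and closed under adjoints. It is therefore diagonal in some orthonormal basis, and \eqref{eq:filtered} holds with $K=A^\dag$.

Now let $k>1$. The group $\Gamma$ is defined by polynomial equations in $GL_d(\C)$, so it has finitely many connected components. Its identity component $\Gamma^0$ is closed under adjoints. By (iii) and continuity, $\Gamma^0$ is abelian, so it is diagonal in some orthonormal basis. By (i), $\rho(\Theta)$ is contained in finitely many orbits of $\Gamma^0$ under the action $\sigma\mapsto A^\dag\sigma A$.

These orbits are closed among positive definite matrices. Indeed, if $A_i^\dag\sigma A_i$ has a positive definite limit, then the $A_i$ and their inverses are bounded, so a subsequence converges in $\Gamma^0$. Since distinct orbits are disjoint and $\rho(\Theta)$ is connected, $\rho(\Theta)$ lies in a single orbit. This is \eqref{eq:filtered}.
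\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phase}]
Put $D=d^k$ and $\sigma(\theta)=\rho(\theta)^{\otimes k}$. Suppose that the measurement $F$ is admissible. Let $u_1\otimes\dots\otimes u_{D+1}\otimes s$ be a product vector in the decomposition of an effect, where the $u_i$ belong to $D+1$ fixed batches of size $k$. Write $q_i(\theta)=\langle u_i|\sigma(\theta)|u_i\rangle$. Let $P$ project onto the totally antisymmetric vector of the first $D$ batches.

We claim that $q_{D+1}$ is constant whenever $P(u_1\otimes\dots\otimes u_D)\neq0$. In this case $u_1,\dots,u_D$ is a basis, so some $D$ of the vectors, including $u_{D+1}$, also form a basis. Let $I$ be their index set, and let $P_I$ be the antisymmetric projector on those batches. We have $P_I\sigma(\theta)^{\otimes D}=\det\sigma(\theta)\,P_I$, and the determinant is a non-zero constant. Lemma \ref{lem:free} with $T=P_I$ shows that $\prod_{i\in I}q_i(\theta)$ is constant.

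Each $q_i$ is a non-zero, real-valued finite sum of terms $c\,e^{i\nu\theta}$. Its largest frequency is therefore non-negative, and is zero only if $q_i$ is constant. The largest frequency of the product is the sum of those of the factors. Distinct exponentials are linearly independent on an interval, so this sum is zero. This proves the claim.

Now choose an effect $E$ such that $\Tr[E\sigma(\theta)]$ is not constant, and consider the following procedure. First measure $\{P,\id-P\}$. On outcome $P$, remove batch $D+1$, measure it with $\{E,\id-E\}$, and replace it by a freshly prepared $\sigma(\theta_0)$. Finally, measure $F$.

The first step does not change the statistics of $F$, because $P$ commutes with the states. By the claim, neither does the replacement. The procedure is thus an extension of $F$. Take an outcome $x$ of $F$ that can occur together with $P$. Conditioned on both, the probability of $E$ is $\Tr[E\sigma(\theta)]$. By Lemma \ref{lem:ext} it should be constant, which is a contradiction.
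\end{proof}

\section{Proof of Theorem \ref{thm:rep}}\label{app:rep}
In \eqref{eq:filtered} we may replace $\rho_0$ by $\rho(\theta_0)$ and $z_a(\theta)$ by $z_a(\theta)/z_a(\theta_0)$. This changes neither $\cL_0$ nor the characters, so we assume that $K(\theta_0)=\id$. We write $\omega(\theta)=\rho(\theta)^{\otimes n}$ and $\omega_0=\omega(\theta_0)$. For a type $\tau\in\mathbb{Z}_{\geq0}^d$ with entries summing to $n$, let $\Pi_\tau$ project onto the span of the basis strings of that type. Then $K(\theta)^{\otimes n}=\sum_\tau\chi_{\theta\theta_0}(\tau)\Pi_\tau$.

\begin{lemma}\label{lem:eigen}
If each effect of a measurement is supported in a joint eigenspace of the operators $K(\theta)^{\otimes n}$, then the measurement is equivalent to $Z^{\otimes n}$.
\end{lemma}
\begin{proof}
An effect $E$ in the eigenspace with eigenvalue $\zeta(\theta)$ has probability $|\zeta(\theta)|^2\Tr(\omega_0E)$. The outcomes in one eigenspace thus have proportional probabilities, and merging them gives the projective measurement onto the eigenspaces. The same is true of $Z^{\otimes n}$.
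\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}(i)]
Let $G\preceq Z^{\otimes n}$. We must show that $Z^{\otimes n}\preceq G$, and for this we may replace $G$ by any extension.

We have $\Pi_\tau\omega(\theta)\Pi_{\tau'}=0$ unless $\tau-\tau'\in\cL_0$. The projectors onto the types in each coset of $\cL_0$ therefore commute with the states. Measure these projectors first, and then split the effects into rank-one parts. After this extension, $G$ has effects $\dyad g$, where the types occurring in each $g$ lie in one coset of $\cL_0$. Let $\cL\subseteq\cL_0$ be generated by all differences of two types that occur in the same $g$.

Suppose that $\chi=\chi_{\theta\phi}$ is positive on $\cL$, and put $\Delta=\sum_\tau|\chi(\tau)|\Pi_\tau$. The phase of $\chi$ is constant on the types occurring in any one $g$, so $p^G_g(\theta)=\|\omega(\phi)^{1/2}\Delta g\|^2$. As in \cite{FC}, the Cauchy--Schwarz inequality gives
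\begin{align}
\BC_G(\omega(\theta),\omega(\phi))&=\sum_g\|\omega(\phi)^{1/2}\Delta g\|\,\|\omega(\phi)^{1/2}g\|\notag\\
&\geq\sum_g\mathrm{Re}\,\langle g|\omega(\phi)\Delta|g\rangle=\Tr[\omega(\phi)\Delta]=\BC_{Z^{\otimes n}}(\omega(\theta),\omega(\phi)).
\end{align}
The reverse inequality holds because $G\preceq Z^{\otimes n}$, so there is equality for every $g$. Since $\omega(\phi)$ is invertible, each $g$ is an eigenvector of $\Delta$. Hence $\chi$ equals one on the generators of $\cL$.

We have shown that every $\chi_{\theta\phi}$ that is positive on $\cL$ is trivial on $\cL$. By (P), all of them are trivial on $\cL$. Each $g$ is then a joint eigenvector of the $K(\theta)^{\otimes n}$, and Lemma \ref{lem:eigen} shows that $G$ is equivalent to $Z^{\otimes n}$.
\end{proof}

The converse needs a fact about characters.

\begin{lemma}\label{lem:char}
Let $\Xi$ be a finite set of characters of an abelian group, none of which is positive. There is a finite subset $R$ of the group such that every linear combination of $\Xi$ that is real and non-negative on $R$ vanishes identically.
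\end{lemma}
\begin{proof}
Each $\xi\in\Xi$ takes a value outside the positive reals, and some power of this value has non-positive real part. Choose $b$ with $\mathrm{Re}\,\xi(b)\leq0$. The operator
\begin{equation}
(S_\xi f)(a)=f(a+2b)-2\,\mathrm{Re}\,\xi(b)\,f(a+b)+|\xi(b)|^2f(a)
\end{equation}
annihilates $\xi$. These operators commute, so their product $S$ annihilates all of $\Xi$. It has the form $(Sf)(a)=\sum_{b\in R_1}c_bf(a+b)$, where $R_1$ is a finite set containing $0$, every $c_b\geq0$, and $c_0>0$.

Distinct characters are linearly independent, so $\Xi$ is linearly independent on some finite set $R_0$. Put $R=R_0+R_1$. If $f$ is a combination of $\Xi$ that is non-negative on $R$, then $Sf=0$ forces $f=0$ on $R_0$. Hence all its coefficients vanish.
\end{proof}

We also use the optimality conditions of Holevo \cite{Holevo} and Yuen, Kennedy and Lax \cite{YKL}. Let $C_m$ be Hermitian operators, and suppose that $\{E_m\}$ minimises $\sum_m\Tr(C_mE_m)$ over all measurements. Then $Y=\sum_mC_mE_m$ is Hermitian, and $C_m\geq Y$ for every $m$.

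\begin{lemma}\label{lem:fail}
If $\Theta$ is finite and (P) fails, then $Z^{\otimes n}$ is inadmissible for all sufficiently large $n$.
\end{lemma}
\begin{proof}
Let $\cL$ be a subgroup on which (P) fails. Let $\chi_1,\dots,\chi_r$ be the distinct restrictions of the $\chi_{\theta\theta_0}$ to $\cL$. Then $r\geq2$, and $\chi_j/\chi_i$ is not positive for $i\neq j$. Apply Lemma \ref{lem:char} to the following characters of $\cL\times\cL$:
\begin{equation}\label{eq:Xi}
(m,m')\mapsto|\chi_i(m)|^2\frac{\chi_j(m')}{\chi_i(m')},\qquad
(m,m')\mapsto|\chi_i(m)|^2\frac{\chi_j(m)}{\chi_i(m)}\qquad(i\neq j).
\end{equation}
Choose a finite set $Q\subseteq\cL$ such that $0\in Q$, $Q\times Q\supseteq R$, and the $\chi_i$ are linearly independent on $Q$. This set does not depend on $n$.

For large $n$, choose a type $\tau_0$ with all entries large. The entries of each $m\in Q$ sum to zero, so $\tau_0+m$ is a type. Write $P_m=\Pi_{\tau_0+m}$ and $P=\sum_{m\in Q}P_m$. We have
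\begin{equation}\label{eq:nonzero}
P_m\omega_0P_{m'}\neq0\qquad(m,m'\in Q).
\end{equation}
To see this, write $m-m'=\sum_{l=1}^s(e_{a_l}-e_{b_l})$ with each $\mel{a_l}{\rho_0}{b_l}\neq0$. When $\tau_0$ is large, a common tail completes $a_1\dots a_s$ and $b_1\dots b_s$ to strings of types $\tau_0+m$ and $\tau_0+m'$. The matrix element of $\omega_0$ between them is a product of non-zero numbers.

Each $P\omega(\theta)P$ is a positive multiple of one of the operators
\begin{equation}
\sigma_i=\sum_{m,m'\in Q}\chi_i(m)\overline{\chi_i(m')}\,P_m\omega_0P_{m'},
\end{equation}
and every $i$ occurs. As $\{E_m\}_{m\in Q}$ ranges over measurements on the range of $P$, the arrays $(\Tr\sigma_iE_m)_{i,m}$ form a compact convex set $\mathcal C$. Suppose that $Z^{\otimes n}$ is admissible. By Lemma \ref{lem:eigen}, so is the measurement $\{\Pi_\tau\}$. We show that the array of $\{P_m\}$ can lie neither in the relative interior nor on the relative boundary of $\mathcal C$.

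Suppose first that it lies in the relative interior. For any $\{E_m\}$, there are then $0<\epsilon<1$ and a measurement $\{E_m'\}$ such that $\{\epsilon E_m+(1-\epsilon)E'_m\}$ has the same array as $\{P_m\}$. Replacing each $P_m$ by the two effects $\epsilon E_m$ and $(1-\epsilon)E_m'$ gives an extension of $\{\Pi_\tau\}$. By Lemma \ref{lem:ext}, $\Tr(\sigma_iE_0)/\Tr(\sigma_iP_0)$ is independent of $i$. The denominator is independent of $i$, and $E_0$ is an arbitrary effect, so all the $\sigma_i$ coincide. By \eqref{eq:nonzero} with $m'=0$, all the $\chi_i$ coincide on $Q$. This contradicts their linear independence.

Suppose instead that it lies on the relative boundary. A supporting hyperplane gives real numbers $\ell_i(m)$ such that, with $C_m=\sum_i\ell_i(m)\sigma_i$, the functional $\sum_m\Tr(C_mE_m)$ is non-constant and is minimised by $\{P_m\}$. Since $Y=\sum_mC_mP_m$ is Hermitian, $P_m(C_m-C_{m'})P_{m'}=0$. By \eqref{eq:nonzero}, this means that
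\begin{equation}
\sum_j\ell_j(m)\chi_j(m)\overline{\chi_j(m')}=\sum_j\chi_j(m)\,\ell_j(m')\overline{\chi_j(m')}\qquad(m,m'\in Q).
\end{equation}
Apply a linear functional in the variable $m'$ that sends $\overline{\chi_j}$ to $\delta_{ij}$. We obtain constants $\gamma_{ij}$ with
\begin{equation}\label{eq:ell}
\ell_i(m)=\sum_j\gamma_{ij}\frac{\chi_j(m)}{\chi_i(m)}\qquad(m\in Q).
\end{equation}
The condition $C_{m'}\geq Y$ gives
\begin{equation}\label{eq:Phi}
0\leq\frac{\Tr[P_m(C_{m'}-Y)]}{\Tr(P_m\omega_0)}=\sum_i|\chi_i(m)|^2\big(\ell_i(m')-\ell_i(m)\big)\qquad(m,m'\in Q).
\end{equation}
Substitute \eqref{eq:ell}. The terms with $j=i$ cancel, so the right-hand side is a combination of the characters \eqref{eq:Xi}. By Lemma \ref{lem:char}, it vanishes. Summing the numerators in \eqref{eq:Phi} over $m$ gives $\Tr(C_{m'}-Y)=0$, and so $C_{m'}=Y$ for every $m'$. The functional is then constant, a contradiction.
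\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}(ii)]
Split the effects of $M$ into rank-one parts $c_j\dyad{u_j}$, with $c_j>0$ and $u_j$ of unit length, and call the resulting measurement $M'$. Take $n$ with $M^{\otimes n}$ admissible, and let $j$ be a part of the outcome $x$. Applying Lemma \ref{lem:ext} to the outcome $(j,\dots,j)$ of $M'^{\otimes n}$ shows that $(p^{M'}_j/p^M_x)^n$ is constant. Hence $M'$ is equivalent to $M$.

Every finite list of the $u_j$ occurs in an outcome of $M'^{\otimes n}$ once $n$ is large, so the $u_j$ form a rigid frame with $k=1$. By Lemma \ref{lem:group}, $\rho(\theta)$ is filtered, and the $u_j$ are joint eigenvectors of the $K(\theta)$. By Lemma \ref{lem:eigen} with $n=1$, $M$ is equivalent to $Z$. Thus $Z^{\otimes n}$ is admissible for infinitely many $n$, and Lemma \ref{lem:fail} gives (P).
\end{proof}

\section{Proof of Theorem \ref{thm:tomo}}\label{app:tomo}
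We first treat families of pure states. We identify a point of the projective space $\mathbb P(V)$ with its rank-one projector. A measurement on $V$ is \emph{reduced} if its effects are $\dyad{f_x}$, where the $f_x$ are non-zero and no two are parallel.

\begin{lemma}\label{lem:rigid}
Let $X\subseteq\mathbb P(V)$ be a connected complex submanifold that is not contained in a hyperplane. Let $F$ and $G$ be reduced measurements on $V$. If $h_G(\psi,t\varphi)\leq h_F(\psi,t\varphi)$ for all $\psi,\varphi\in X$ and $t>0$, then $F$ and $G$ have the same effects.
\end{lemma}
\begin{proof}
Let the effects be $\dyad{f_x}$ and $\dyad{g_y}$, with outcome probabilities $p_x$ and $q_y$. By the identity theorem, no non-empty open subset of $X$ lies in a hyperplane. We can therefore choose $\psi\in X$ and a coordinate ball $O$ around it on which all the probabilities are positive. Shrinking $O$ if necessary, represent each $\varphi\in O$ by a vector $\tilde\varphi$ that depends holomorphically on it.

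Consider $\delta(\varphi)=\KL_F(\psi,\varphi)-\KL_G(\psi,\varphi)$. Both $p(\psi)$ and $q(\psi)$ sum to one, so the normalisation of $\tilde\varphi$ cancels, and
\begin{equation}
\delta(\varphi)=\text{const}+\sum_yq_y(\psi)\log|\langle g_y|\tilde\varphi\rangle|^2-\sum_xp_x(\psi)\log|\langle f_x|\tilde\varphi\rangle|^2 .
\end{equation}
The logarithm of the modulus of a non-vanishing holomorphic function is harmonic, so $\delta$ is harmonic on $O$. By the hypothesis and \eqref{eq:KL}, $\delta\leq0$. Also $\delta(\psi)=0$, so the maximum principle gives $\delta=0$ on $O$. The integrands in \eqref{eq:KL} are continuous and ordered, so they must agree. Thus, for all $\varphi\in O$ and $t>0$,
\begin{equation}\label{eq:poles}
\sum_x\frac{p_x(\psi)}{t+r(f_x)}=\sum_y\frac{q_y(\psi)}{t+r(g_y)},\qquad\text{where } r(a)=\frac{\langle a|\psi|a\rangle}{\langle a|\varphi|a\rangle}.
\end{equation}

Let $a$ and $b$ be non-parallel vectors among the $f_x$ and $g_y$. The holomorphic function $\langle a|\tilde\varphi\rangle/\langle b|\tilde\varphi\rangle$ is not constant on any open subset of $O$, and so neither is its modulus. The set of $\varphi$ with $r(a)=r(b)$ is therefore closed with empty interior. Choose $\varphi$ outside these finitely many sets. Comparing the poles in \eqref{eq:poles} pairs each $f_x$ with a parallel $g_y$, and conversely. Comparing the residues gives $p_x(\psi)=q_y(\psi)>0$, so the paired effects are equal.
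\end{proof}

We use the following standard facts from highest-weight theory \cite{FH}. There is an element $H_0\in\mathfrak g$ whose largest eigenvalue $E_\lambda$ on each $V_\lambda$ is simple, with $E_\lambda\neq E_\mu$ for $\lambda\neq\mu$. Any generic element of a maximal abelian subspace has this property. Let $\mathcal U$ be the group generated by the unitaries $e^{iH}$ with $H\in\mathfrak g$; it preserves $\mathfrak g$ under conjugation. The orbit $X_\lambda\subseteq\mathbb P(V_\lambda)$ of the top eigenvector of $H_0$ under $\mathcal U$ is a connected complex submanifold, namely a flag manifold. It spans $V_\lambda$, by irreducibility.

\begin{proof}[Proof of Theorem \ref{thm:tomo}]
Every state in the family has the form $\bigoplus_\lambda\omega_\lambda\otimes\id$. These states span the algebra $\mathcal A=\bigoplus_\lambda\mathrm{End}(V_\lambda)\otimes\id$ generated by $\mathfrak g$ and $\id$. Indeed, differentiating $e^{sH}$ shows that their span contains all powers of each $H\in\mathfrak g$. By polarisation it contains all symmetrised products, and these span $\mathcal A$ by the Poincar\'e--Birkhoff--Witt theorem.

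Let $F$ be any measurement. Compress $F_x$ to the summand $\lambda$, take the partial trace over $W_\lambda$, and write the result as $\sum_j\dyad{v_{x\lambda j}}$. The effects
\begin{equation}\label{eq:pure}
\dyad{v_{x\lambda j}}\otimes\id/\dim W_\lambda
\end{equation}
form a block-pure extension of $F$.

Suppose that $F$ is admissible. By Lemma \ref{lem:ext}, the effects \eqref{eq:pure} with a fixed $x$ have proportional probabilities. They belong to $\mathcal A$, which the states span, so the effects themselves are proportional. Hence $F_x$ is supported on one summand, where its partial trace has rank at most one. This means that $F$ is block-pure.

Conversely, let $F$ be block-pure and let $G\preceq F$. We must show that $F\preceq G$. Replacing $G$ by its extension \eqref{eq:pure}, we may assume that $G$ is block-pure. An effect $\dyad v\otimes X$ has the same probabilities as $\dyad f\otimes\id$, where $f=(\Tr X/\dim W_\lambda)^{1/2}v$. After discarding zero effects and merging parallel vectors, $F$ and $G$ are described, up to equivalence, by reduced measurements $F^\lambda$ and $G^\lambda$ on each $V_\lambda$. It suffices to prove that the set $S=\{\lambda:F^\lambda\neq G^\lambda\}$ is empty.

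Let $A$ and $B$ be positive multiples of thermal states, with blocks $A_\mu\otimes\id$ and $B_\mu\otimes\id$. In Lemma \ref{lem:h}, the contributions from blocks outside $S$ cancel, which leaves
\begin{equation}\label{eq:blocks}
\sum_{\mu\in S}\dim W_\mu\,\big[h_{F^\mu}(A_\mu,B_\mu)-h_{G^\mu}(A_\mu,B_\mu)\big]\geq0 .
\end{equation}
Suppose that $S$ is non-empty, and choose $\lambda\in S$ with $E_\lambda$ as large as possible. For $U,U'\in\mathcal U$ and $t>0$, take
\begin{equation}
A=Ue^{s(H_0-E_\lambda)}U^\dag,\qquad B=t\,U'e^{s(H_0-E_\lambda)}U'^\dag ,
\end{equation}
and let $s\to\infty$. The blocks with $\mu\in S\setminus\{\lambda\}$ tend to zero. The blocks $A_\lambda$ and $B_\lambda$ tend to $\psi$ and $t\varphi$, where $\psi,\varphi\in X_\lambda$ can be chosen freely through $U$ and $U'$. Thus \eqref{eq:blocks} gives $h_{G^\lambda}(\psi,t\varphi)\leq h_{F^\lambda}(\psi,t\varphi)$. By Lemma \ref{lem:rigid}, $F^\lambda=G^\lambda$, which contradicts $\lambda\in S$.
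\end{proof}

Finally, suppose that $\rho(\theta)$ runs over all pure states and that $F$ is a rank-one measurement of $\rho(\theta)^{\otimes n}$. Let $G\preceq F$, and split the effects of $G$ into rank-one parts. Compressing both measurements to the symmetric subspace $V$ does not change their statistics. After discarding zero effects and merging parallel vectors, both are reduced. The states $\psi^{\otimes n}$ form a connected complex submanifold of $\mathbb P(V)$ that spans $V$, so Lemmas \ref{lem:h} and \ref{lem:rigid} show that the two reduced measurements coincide. Hence $F\preceq G$, and $F$ is admissible, as claimed after Corollary \ref{cor:cut}.

\end{document}
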